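# Risk-seeking inference attains the capacity of robust estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Predictive Bayes and its entropic-risk variant were proposed as remedies for model misspecification, and their robustness has been attributed to risk seeking. However, it is not known how robust a risk-seeking posterior can be, or which risk attitude is best. In this paper, we answer both questions exactly. Suppose that each observation comes from a member of the model with probability $\beta$, which may be tiny, and otherwise from an adversary who knows the past. First, we construct a tuning-free posterior with a finite-sample guarantee for every model, prior and $\beta$. For a model of $M$ densities, it reaches expected Hellinger affinity $S<\beta$ with that member from $(1+o(1))\ln M/\mathrm{kl}(\beta|S)$ observations, where kl is the binary relative entropy. We then prove that no procedure improves this formula over all models, not even in its constant. In particular, every model is list-decodable with lists of size $O(1/\beta)$ and a sample size nearly linear in $1/\beta$. Thereafter, we show that the entropic risk with parameter $1/2$ is the only strictly convex risk attitude that reaches the large-sample limit. Finally, we show that an adversary who sees the future raises the sample size to order $1/\beta^2$.

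## 1 INTRODUCTION

A Bayesian posterior concentrates on the parameter with the best average log-likelihood. When the model describes only part of the data, that parameter can be unrelated to the part that is described. Predictive Bayes (PB) instead scores the predictive distribution, which lets the posterior stay dispersed (Masegosa, 2020; Morningstar et al., 2022).

Futami et al. (2022) interpreted PB as risk-seeking optimization. They embedded it in a family of entropic-risk objectives (Ent-VI) indexed by $\gamma$, and argued through a response function that these share the robustness of minimum Hellinger distance estimation. They also proposed general risk-seeking objectives (RS-VI) and left their analysis open.

Two questions remain: i) If a parameter explains only part of the data, how much of the posterior can be guaranteed to lie near it, and from how many observations? ii) Which risk attitude gives the best guarantee?

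Existing general theories of robust inference do not answer i). They bound the error by a multiple of the distance between the data distribution and the model, so they become empty when that distance is large. Yet this is the regime for which dispersed posteriors are intended.

We find that one formula covers all levels of misspecification. Let $A$ denote the Hellinger affinity, let the data be drawn from $\nu$, and put $R=A(\nu,p_{\theta^*})^2$. If a fraction $\beta$ of the data comes from $p_{\theta^*}$, then $R\ge\beta$. Let $S$ be the expected affinity between $p_{\theta^*}$ and a draw from our posterior. We prove that for **every** $\theta^*$, either $S\ge R$ or

$$N\,\mathrm{kl}(R|S)\le \ln\frac{N+1}{\pi(\{\theta^*\})}. \tag{1}$$

The full statement allows continuous priors, targets outside the model and dependent data. It assumes no bounded likelihood, moment condition or entropy bound.

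Next, we show that Eq.(1) is the exact threshold in the worst case over models. For this reason we call $\mathrm{kl}(R|S)$ the capacity of robust estimation. We then answer ii): among strictly convex risk attitudes, only the entropic risk with $\gamma=1/2$ has population minimizers that always satisfy $S\ge R$. Finally, we determine, up to a logarithm, the cost of letting the adversary see future observations.

## 2 RELATED WORK

McLatchie et al. (2025) proved rates of order $N^{-1/2}$, up to logarithms, for the predictive risk of PB-type posteriors under uniform convergence or moment conditions. Cordero-Encinar et al. (2026) studied when a point mass is locally unstable for the entropic objective. We are not aware of an assumption-free guarantee on where such posteriors put their mass.

Assumption-free Hellinger bounds are known for T-estimators (Birgé, 2006), $\rho$-estimators (Baraud et al., 2017) and their Bayesian versions (Baraud and Birgé, 2020; Baraud, 2024). In the recent PAC-Bayesian version of Khribch and Alquier (2026), the squared distance to the model is multiplied by 104. Modak et al. (2025) studied the best multiplier for two hypotheses. Bousquet et al. (2019) and Kale et al. (2026) studied it in total variation. These bounds give no information when the model explains a small minority of the data.

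That regime is the subject of list-decodable learning (Balcan et al., 2008; Charikar et al., 2017). Its results rely on special structure, such as convex losses with controlled gradients, Gaussian means (Diakonikolas et al., 2018), linear regression (Karmalkar et al., 2019; Das et al., 2023) or Gaussian covariances (Ivkov and Kothari, 2022). They emphasize polynomial running time in high dimension, which we do not address. To our knowledge, neither the exact threshold nor a list decoder for arbitrary models with nearly linear dependence on $1/\beta$ was known.

Several of our tools are borrowed. With the likelihood in place of its square root, our update is predictive recursion (Newton, 2002), also called Soft-Bayes (Orseau et al., 2017). The mixture over step sizes follows Gaillard et al. (2014) and Koolen and van Erven (2015). The factor $N+1$ comes from universal portfolios (Cover and Ordentlich, 1996). Our Cauchy–Schwarz step is related to the variational formula for fidelity (Alberti, 1983). The exponents in our tail bound and converse have the forms found by Gallager (1965) and Arimoto (1973) in channel coding.

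## 3 PRELIMINARIES

### 3.1 Notations and settings

All spaces are standard Borel. The model is a jointly measurable family of finite-valued densities $p_\theta(x)$ with respect to a $\sigma$-finite measure $\mu$, and $\pi$ is a prior on $\Theta$.

The observations $x_1,\dots,x_N$ are adapted to a filtration $(\mathcal F_n)$, and $\nu_n$ is the conditional law of $x_n$ given $\mathcal F_{n-1}$. It need not be dominated by $\mu$, and $\nu_n(x)$ denotes the density of its absolutely continuous part. For example, $\nu_n\ge\beta p$ holds if $x_n$ is a fresh draw from $p$ with probability $\beta$ and is otherwise chosen by an adversary who knows the past.

We write

$$A(p,p'):=\int\sqrt{pp'}\,d\mu,\qquad \mathrm{Hel}^2(p,p'):=1-A(p,p').$$

The binary relative entropy and Rényi divergence are

$$\mathrm{kl}(R|S):=R\ln\frac RS+(1-R)\ln\frac{1-R}{1-S},\qquad d_a(R|S):=\frac{\ln\left(R^aS^{1-a}+(1-R)^a(1-S)^{1-a}\right)}{a-1}.$$

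We use the standard facts that $d_a\to\mathrm{kl}$ as $a\to1$ for $R,S\in(0,1)$, and that

$$\mathrm{kl}(R|S)\ge d_{1/2}(R|S)\ge(\sqrt R-\sqrt S)^2+(\sqrt{1-R}-\sqrt{1-S})^2. \tag{2}$$

### 3.2 Risk-seeking variational inference

Let $g:\mathbb R\to\mathbb R$ be convex and nondecreasing, with $g(0)=0$ and $1\in\partial g(0)$. RS-VI (Futami et al., 2022, Appendix C) minimizes

$$\frac1N\sum_{n=1}^N\Phi^g(q,x_n)+\frac{\mathrm{KL}(q|\pi)}{\alpha N},\qquad \Phi^g(q,x):=\sup_{\lambda\in\mathbb R}\left\{\lambda-\mathbb E_q\,g(\lambda+\ln p_\theta(x))\right\}. \tag{3}$$

The choice $g(t)=(e^{\gamma t}-1)/\gamma$ gives the Ent-VI loss $-\gamma^{-1}\ln\mathbb E_qp_\theta(x)^\gamma$, and $\gamma=1$ gives PB. This loss has the dual form

$$\inf_{q'}\left\{\mathbb E_{q'}[-\ln p_\theta(x)]+\gamma^{-1}\mathrm{KL}(q'|q)\right\}, \tag{4}$$

whose solution is $q'(d\theta)\propto p_\theta(x)^\gamma q(d\theta)$.

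The exact minimizer of the entropic objective can memorize the sample, so it cannot satisfy Eq.(1).

**Proposition 1.** *Let $\gamma\in(0,1]$ and $M=\lceil N^{3/\gamma}\rceil$. There is a model of $M+1$ densities such that, with the uniform prior, i.i.d. data from $p_0$ and any $\alpha>0$, the Ent-VI minimizer $q$ satisfies $\mathbb E\,\mathbb E_qA(p_0,p_\theta)\le3/N$.*

Appendix F gives the proof. It also shows that the example contradicts Theorem 1 of Futami et al. (2022) as stated. We keep the entropic loss and change how it is optimized.

## 4 METHOD

We define the posterior in Section 4.1 and give its guarantee in Section 4.2. Sections 4.3 and 4.4 show that the guarantee is optimal and that the risk attitude is unique. Section 4.5 considers a stronger adversary.

### 4.1 Recursive risk-seeking posterior

Let $\omega$ be a distribution of step sizes on $(0,1)$, which is uniform unless stated otherwise. Start from $W_0(\theta,\eta)=1$. For $n=1,\dots,N$, define

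$$q_n(d\theta)\propto\pi(d\theta)\int\eta\,W_{n-1}(\theta,\eta)\,\omega(d\eta),$$

$$f_n(x):=\mathbb E_{q_n}\sqrt{p_\theta(x)},\qquad w_n(\theta,x):=\frac{\sqrt{p_\theta(x)}}{f_n(x)},$$

$$W_n(\theta,\eta):=W_{n-1}(\theta,\eta)\,\bigl(1-\eta+\eta\,w_n(\theta,x_n)\bigr). \tag{5}$$

If $f_n(x)\in\{0,\infty\}$, we set $w_n(\cdot,x)=1$. The output is

$$\bar q:=\frac1N\sum_{n=1}^Nq_n.$$

When $\omega$ is a point mass at $\eta$, the recursion becomes $q_{n+1}=(1-\eta)q_n+\eta q_n'$, where $q'_n$ solves Eq.(4) with $\gamma=1/2$. Thus the method takes one stochastic step on the entropic loss for each observation. Mixing over $\eta$ removes the need to know the level of misspecification.

### 4.2 Finite-sample guarantee

Fix a target density $p^*$, which need not belong to the model, and a distribution $\rho$ on $\Theta$. Neither depends on the data, and the algorithm knows neither. Define

$$\mathrm{Fit}:=\mathbb E_{\bar q}A(p^*,p_\theta),\qquad \mathrm{Sig}:=\frac1N\sum_{n=1}^N\mathbb E_\rho\int\nu_n^{1/2}(p^*p_\theta)^{1/4}\,d\mu.$$

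Fit measures how well the posterior recovers $p^*$, and Sig measures how strongly $p^*$ is present in the data. If $p^*=p_{\theta^*}$ and $\rho=\delta_{\theta^*}$, then Sig is the average of $A(\nu_n,p_{\theta^*})$.

**Theorem 1.** *Let $K:=\mathrm{KL}(\rho|\pi)+\ln(N+1)$. For every model, prior and data process, the following hold.*

*i) Let $0\le R\le(\mathbb E\,\mathrm{Sig})^2$ and $S=\mathbb E\,\mathrm{Fit}$. Then either $S\ge R$ or*

$$N\,\mathrm{kl}(R|S)\le K. \tag{6}$$

*ii) For all $0<S<R<1$ and $s\in(0,1]$,*

$$\Pr\left(\mathrm{Sig}^2\ge R,\ \mathrm{Fit}\le S\right)\le\exp\left\{-s\left(N\,d_{1/(1+s)}(R|S)-K\right)\right\}. \tag{7}$$

The proof is in Appendix A. The recursion conserves the total mass of $W_n$, so the logarithmic growth of $W_n$ under $\rho$ is at most $K$. The main step shows that this growth is at least what it would be if $w_n$ were $1/S$ with probability $R$ and zero otherwise. For that two-point variable, the best growth rate is $\mathrm{kl}(R|S)$.

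The first consequence is a list decoder for arbitrary models.

**Corollary 1.** *Let $\epsilon\in(0,1/10]$, $\delta\in(0,1)$ and $B:=\{\theta:\mathrm{Hel}^2(p^*,p_\theta)\le\epsilon\}$. Suppose that $\nu_n\ge\beta p^*$ for all $n$ and that*

$$N\ge\frac4{\beta\epsilon^2}\ln\frac{N+1}{\delta\,\pi(B)}.$$

*Then, with probability at least $1-\delta$,*

$$\bar q\left(\{\theta:A(p^*,p_\theta)\ge\epsilon\beta\}\right)\ge(1-5\epsilon)\beta. \tag{8}$$

*Consequently, a list of $\lceil2\beta^{-1}\ln(1/\delta)\rceil$ independent draws from $\bar q$ contains such a $\theta$ with probability at least $1-2\delta$.*

The required number $\beta N$ of clean observations depends on the amount of contamination only through $\ln(N+1)$. The mass $\beta$ cannot be improved, as an equal mixture of $1/\beta$ mutually singular densities shows. The model in Appendix C shows that affinity of order $\beta$ cannot be improved in general either.

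The second consequence is a consistency bound of the kind that Futami et al. (2022) sought.

**Corollary 2.** *For i.i.d. data with density $\nu$ and every $\rho$,*

$$\left(\mathbb E\,\mathbb E_{\bar q}\mathrm{Hel}^2(\nu,p_\theta)\right)^{1/2}\le\left(3\,\mathbb E_\rho\mathrm{Hel}^2(\nu,p_\theta)\right)^{1/2}+\sqrt{K/N}.$$

Both corollaries are proved in Appendix B.

### 4.3 Capacity of robust estimation

A procedure maps the data to a distribution $q$ on the model. This includes point estimators and all generalized posteriors.

Let $N^*(M,R,S)$ be the smallest $N$ with the following property. For every model $\{p_1,\dots,p_M\}$, there is a procedure that satisfies $\mathbb E\sum_lq_lA(p_j,p_l)\ge S$ for every $j$, whenever it receives $N$ i.i.d. observations from a law $\nu\ge Rp_j$. The procedure may know $R$ and $S$.

**Theorem 2.** *For all $0<S<R<1$,*

$$\lim_{M\to\infty}\frac{N^*(M,R,S)}{\ln M}=\frac1{\mathrm{kl}(R|S)}, \tag{9}$$

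*and $\bar q$ with the uniform prior attains this limit. For $0<R<S\le1$, we have $N^*(M,R,S)=\infty$ once $M>1/(S-R)$. Both statements remain true if the condition $\nu\ge Rp_j$ is replaced by $A(\nu,p_j)^2\ge R$.*

The proof is in Appendix C. One posterior therefore attains the threshold for all pairs $(R,S)$, from almost clean data to almost pure contamination.

When $S=1/Q$, the quantity $\mathrm{kl}(R|S)$ is the list-decoding capacity of $Q$-ary codes at agreement $R$ (Elias, 1991). Theorem 2 shows that the same function governs arbitrary statistical models, with squared affinity playing the role of agreement.

### 4.4 Uniqueness of the risk attitude

As $N\to\infty$, Eq.(1) becomes

$$\mathbb E_qA(p_j,p_\theta)\ge A(\nu,p_j)^2\qquad\text{for every }j. \tag{10}$$

By Theorem 2, the square cannot be replaced by a larger increasing continuous function. We now ask which objectives in Eq.(3) reach this limit.

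We call $g$ *optimally robust* if, for every finite sample space, every finite model of positive densities and every $\nu$, some minimizer of $q\mapsto\mathbb E_\nu\Phi^g(q,x)$ satisfies Eq.(10).

**Theorem 3.** *A strictly convex $g$ is optimally robust if and only if $g(t)=2(e^{t/2}-1)$.*

The proof is in Appendix D. Thus robustness alone selects both the entropic form and the value $\gamma=1/2$, halfway between Bayes and PB. In particular, PB itself is not optimally robust in this sense.

### 4.5 Adversaries who see the future

Suppose that each position is independently clean with probability $\beta$, and that the clean positions receive independent draws from $p_{\theta^*}$. A *look-ahead adversary* sees $\theta^*$ and all clean positions and values before filling the other positions.

**Theorem 4.** *i) Let $\beta=1/(2k)$ with $k$ prime. There are arbitrarily large models of $M$ densities, and sample sizes*

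$$N\ge\frac{\ln M}{16\beta^2\ln(1/\beta)},$$

*at which a look-ahead adversary forces $\mathbb E\,\mathbb E_qA(p_{\theta^*},p_\theta)\le20\beta^2$ for every procedure, when $\theta^*$ is uniformly distributed.*

*ii) For every model of $M$ densities, every $\beta\in(0,1]$ and $N\ge16\beta^{-2}\ln(M/\delta)$, some procedure achieves $\mathbb E_qA(p_{\theta^*},p_\theta)\ge\beta/8$ with probability at least $1-2\delta$ against every look-ahead adversary.*

The proof is in Appendix E. An argument that uses only a high-probability property of the clean subsample also applies to look-ahead adversaries. Pairwise testing, which gives ii), is of this kind. By i), no such argument can reach the sample size of Corollary 1 for general models.

## 5 EXAMPLES

### 5.1 Finite models

With a fixed step size, the recursion costs $O(MN)$ operations and needs only likelihood evaluations. With uniform $\omega$, storing each $W_n(\theta,\cdot)$ as a polynomial gives $O(MN^2)$.

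If $R$ and $S$ are known, the step $\eta=(R-S)/(1-S)$ achieves $\mathbb E\,\mathrm{Fit}\ge S$ as soon as $N\,\mathrm{kl}(R|S)\ge\ln M$ (Remark 1). For example, take $10^6$ arbitrary densities and 99% contamination. Then $N=7200$ observations, of which 72 are clean on average, give $\mathbb E\,\mathrm{Fit}\ge0.005$. In the worst case, no sample size gives more than $0.010001$.

### 5.2 Mixtures and regression

Let $\nu=\sum_k\beta_kp_{\theta_k}+\nu_0$, where $\nu_0$ is an arbitrary nonnegative measure. Since $\bar q$ does not depend on the target, Eq.(8) applies to each component with its own weight $\beta_k$. The number of components is not an input.

For $p_\theta=\mathcal N(\theta,I_d)$, we have $A(p_\theta,p_{\theta'})=e^{-\|\theta-\theta'\|^2/8}$. With $\epsilon=1/10$, the posterior puts mass at least $\beta_k/2$ within distance $\sqrt{8\ln(10/\beta_k)}$ of $\theta_k$. This is the optimal order of error for list decoding (Diakonikolas et al., 2018).

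For regression, the law of the clean covariates can be absorbed into $\mu$. The recursion never uses $\mu$, so this law may be unknown, and contaminated covariates may be arbitrary.

### 5.3 Batches from untrusted sources

Suppose that each observation is a batch of $b$ points, which with probability $\beta$ is an i.i.d. sample from $p_{\theta^*}$. Apply the recursion to $p_\theta^{\otimes b}$, for which the affinity is $A^b$.

For any model of $M$ densities, $N\ge400\beta^{-1}\ln((N+1)M/\delta)$ batches then suffice. With probability at least $1-\delta$, mass at least $\beta/2$ lies on parameters with

$$\mathrm{Hel}^2(p_{\theta^*},p_\theta)\le\frac{\ln(10/\beta)}b.$$

Batches of logarithmic size therefore give accurate list decoding in every such model.

## 6 CONCLUSION

We determined the worst-case trade-off between misspecification, accuracy and sample size, and attained it with a risk-seeking posterior. We also showed that the large-sample limit of this trade-off singles out the entropic risk with $\gamma=1/2$.

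The optimality is over all models, and particular models may allow more. For continuous parameters, our guarantee concerns the exact recursion. Whether tractable variational or particle approximations retain it remains open.

# Supplementary Material

## A PROOF OF THEOREM 1

We may assume $K<\infty$, so that $\rho\ll\pi$.

### A.1 Two lemmas

**Lemma 1.** *Each $q_n$ is well defined and equivalent to $\pi$. For every data sequence and every $\eta\in(0,1)$,*

$$\sum_{n=1}^NY_n\le K,\qquad Y_n:=\mathbb E_\rho\ln\bigl(1-\eta+\eta w_n(\theta,x_n)\bigr). \tag{11}$$

*Proof.* We show by induction that $\iint W_n\,d\pi\,d\omega=1$. Suppose this holds for $n-1$. Since $W_{n-1}>0$, the normalizer $Z_n:=\iint\eta W_{n-1}\,d\pi\,d\omega$ lies in $(0,1]$, and $q_n$ is equivalent to $\pi$. Since $\mathbb E_{q_n}w_n(\theta,x)=1$ for every $x$,

$$\iint W_n\,d\pi\,d\omega=1+Z_n\,\mathbb E_{q_n}[w_n(\theta,x_n)-1]=1.$$

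For fixed $\theta$, the function $W_N(\theta,\cdot)$ is a nonnegative combination of the polynomials $\eta^k(1-\eta)^{N-k}$. These satisfy

$$\eta^k(1-\eta)^{N-k}\le\binom Nk^{-1}=(N+1)\int_0^1u^k(1-u)^{N-k}\,du.$$

Hence $\mathbb E_\pi W_N(\theta,\eta)\le N+1$. The change-of-measure inequality $\mathbb E_\rho\ln W_N\le\mathrm{KL}(\rho|\pi)+\ln\mathbb E_\pi W_N$ gives Eq.(11). All integrals are defined because each factor of $W_N$ is at least $1-\eta$. □

Let $\mathcal C$ be the class of functions

$$\varphi(w)=\int_{(0,\infty)}\frac w{w+t}\,m(dt),$$

where $m$ is a $\sigma$-finite measure. These functions are nonnegative and nondecreasing, and $\varphi(1/S)=\int(1+tS)^{-1}m(dt)$. We use this formula for $S=0$ as well.

For $c>0$ and $s\in(0,1]$, the class contains $\ln(1+cw)$ and $1-(1+cw)^{-s}$. The case $s=1$ is immediate, and the others follow from

$$\ln(1+y)=\int_1^\infty\frac y{y+t}\frac{dt}t,\qquad 1-(1+y)^{-s}=\frac1{\Gamma(s)\Gamma(1-s)}\int_1^\infty\frac y{y+t}\frac{dt}{t(t-1)^s}.$$

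**Lemma 2.** *For $\varphi\in\mathcal C$, put $U(\varphi):=\frac1N\sum_n\mathbb E_\rho\int\varphi(w_n(\theta,x))\,\nu_n(dx)$. Then*

$$U(\varphi)\ge\mathrm{Sig}^2\,\varphi(1/\mathrm{Fit}),\qquad \mathbb E\,U(\varphi)\ge(\mathbb E\,\mathrm{Sig})^2\,\varphi(1/\mathbb E\,\mathrm{Fit}). \tag{12}$$

*Proof.* Put $v(\theta,x):=(p^*(x)p_\theta(x))^{1/4}$ and

$$T_n:=\iint\sqrt{\nu_n}\,v\,d\mu\,d\rho,\qquad S_n:=\int\sqrt{p^*}f_n\,d\mu.$$

Their averages over $n$ are Sig and Fit.

Jensen's inequality gives $\int f_n^2\,d\mu\le1$, so $f_n$ is finite $\mu$-a.e. If $f_n(x)=0$, then $p_\theta(x)=0$ for $\rho$-a.e. $\theta$, because $\rho\ll q_n$. Therefore, almost everywhere on $D:=\{v>0\}$, we have $w_n>0$ and $v^2/w_n=\sqrt{p^*}f_n$. Also, $\iint v^2\,d\mu\,d\rho\le1$.

For $t>0$, the Cauchy–Schwarz inequality gives

$$T_n^2\le\iint_D\nu_n\frac{w_n}{w_n+t}\,d\mu\,d\rho\ \iint_Dv^2\left(1+\frac t{w_n}\right)d\mu\,d\rho.$$

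The second factor is at most $1+tS_n$. Including the singular part of $\nu_n$ only increases the first. Thus

$$\mathbb E_\rho\int\frac{w_n}{w_n+t}\,d\nu_n\ge\frac{T_n^2}{1+tS_n}.$$

The right-hand side is jointly convex in $(T_n,S_n)$. Apply Jensen's inequality to the average over $n$ and, for the second claim, to the expectation over the data. Integrating against $m(dt)$ gives Eq.(12). □

### A.2 Proof of i)

Suppose $S<R$, and put $c=\eta/(1-\eta)$. Then

$$\ln(1-\eta+\eta w)=\ln(1-\eta)+\ln(1+cw).$$

The function $w_n$ is $\mathcal F_{n-1}$-measurable. Taking expectations in Eq.(11) and applying Lemma 2 gives

$$\frac KN\ge\ln(1-\eta)+R\ln\left(1+\frac cS\right)=R\ln\left(1-\eta+\frac\eta S\right)+(1-R)\ln(1-\eta). \tag{13}$$

In particular, $S>0$. If $R<1$, choose $\eta=(R-S)/(1-S)$. Then $1-\eta+\eta/S=R/S$ and $1-\eta=(1-R)/(1-S)$, so the right-hand side equals $\mathrm{kl}(R|S)$. If $R=1$, let $\eta\uparrow1$. □

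**Remark 1.** If $\omega=\delta_\eta$, then $\mathbb E_\pi W_N(\theta,\eta)=1$, so Eq.(13) holds for this $\eta$ with $K=\mathrm{KL}(\rho|\pi)$. Its right-hand side is strictly decreasing in $S$. This proves the fixed-step claim in Section 5.1.

### A.3 Proof of ii)

Fix $\eta\in(0,1)$ and define the positive predictable variables

$$m_n:=\mathbb E_\rho\int(1-\eta+\eta w_n)^{-s}\,d\nu_n.$$

Jensen's inequality gives $\mathbb E[e^{-sY_n}|\mathcal F_{n-1}]\le m_n$. Therefore $V:=\prod_ne^{-sY_n}/m_n$ satisfies $\mathbb EV\le1$.

On the event in Eq.(7), Lemma 2 with $\varphi(w)=1-(1+cw)^{-s}$ and $c=\eta/(1-\eta)$ gives

$$\frac1N\sum_nm_n\le\bar m:=R\left(1-\eta+\frac\eta S\right)^{-s}+(1-R)(1-\eta)^{-s}.$$

By the AM–GM inequality and Lemma 1, $V\ge e^{-sK}\bar m^{-N}$ on this event. Markov's inequality bounds its probability by $e^{sK}\bar m^N$.

It remains to choose $\eta$. As $\eta$ varies, $b:=S+\eta(1-S)$ ranges over $(S,1)$. Put $a=1/(1+s)$, $u_1=R^aS^{1-a}$ and $u_0=(1-R)^a(1-S)^{1-a}$. Then

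$$\bar m=u_1^{1+s}b^{-s}+u_0^{1+s}(1-b)^{-s}.$$

Since $R>S$, the value $b=u_1/(u_0+u_1)$ lies in $(S,1)$. It gives $\bar m=(u_0+u_1)^{1+s}=e^{-s\,d_a(R|S)}$, which proves Eq.(7). □

## B PROOFS OF COROLLARIES 1 AND 2

Hölder's inequality gives

$$A(p^*,p_\theta)=\int\left((p^*)^{3/4}p_\theta^{1/4}\right)^{2/3}p_\theta^{1/3}\,d\mu\le\left(\int(p^*)^{3/4}p_\theta^{1/4}\,d\mu\right)^{2/3}.$$

Thus, if $\nu_n\ge\beta p^*$ for all $n$,

$$\mathrm{Sig}\ge\sqrt\beta\ \mathbb E_\rho\left[A(p^*,p_\theta)^{3/2}\right]. \tag{14}$$

*Proof of Corollary 1.* Take $\rho=\pi(\cdot|B)$, $R=\beta(1-3\epsilon/2)^2$ and $S=\beta(1-2\epsilon)^2$. Eq.(14) gives $\mathrm{Sig}^2\ge R$, and Eq.(2) gives $d_{1/2}(R|S)\ge\beta\epsilon^2/4$.

By Eq.(7) with $s=1$, we have $\mathrm{Fit}>S\ge(1-4\epsilon)\beta$ with probability at least $1-\delta$. Since $A\le1$, Fit is at most $\epsilon\beta$ plus the left-hand side of Eq.(8). This proves Eq.(8). The mass there is at least $\beta/2$, so $L$ draws all miss the set with probability at most $e^{-\beta L/2}$. □

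*Proof of Corollary 2.* Take $p^*=\nu$ and put $H=\mathbb E_\rho\mathrm{Hel}^2(\nu,p_\theta)$. By Eq.(14) and Jensen's inequality, Theorem 1 i) applies with $R=(1-H)^3\ge1-3H$. In both of its cases, Eq.(2) yields $\sqrt{1-S}\le\sqrt{1-R}+\sqrt{K/N}$. □

## C PROOF OF THEOREM 2

The condition $\nu\ge Rp_j$ implies $A(\nu,p_j)^2\ge R$. It therefore suffices to prove the upper bound under the second condition and the lower bounds under the first.

**Upper bound.** Fix $\epsilon>0$ and let $N=\lceil(1+\epsilon)\ln M/\mathrm{kl}(R|S)\rceil$. For large $M$,

$$N\,\mathrm{kl}(R|S)>\ln M+\ln(N+1).$$

Apply Theorem 1 i) with $p^*=p_j$ and $\rho=\delta_j$. Since $\mathrm{kl}(R|\cdot)$ decreases on $(0,R)$, we obtain $\mathbb E\,\mathrm{Fit}\ge S$.

**Lower bound.** Fix $\tau\in(0,S)$. Let $\mu$ be the product Bernoulli$(\tau)$ law on $\{0,1\}^M$, and write $x^{(j)}$ for the $j$-th coordinate. Define

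$$p_j(x):=\frac{x^{(j)}}\tau,\qquad \nu^{(j)}(x):=R\,\frac{x^{(j)}}\tau+(1-R)\frac{1-x^{(j)}}{1-\tau}.$$

Then $\nu^{(j)}\ge Rp_j$, and $A(p_j,p_l)=\tau$ for $l\ne j$.

Let $\mathbb E_j$ and $\mathbb E_\mu$ denote expectations over $N$ draws from $\nu^{(j)}$ and $\mu$, respectively. A successful procedure must satisfy

$$S-\tau\le\frac1M\sum_j\mathbb E_jq_j. \tag{15}$$

If $S>R$, choose $\tau=R$. Then every $\nu^{(j)}$ is the law $\mu$, and the right-hand side is $1/M$. This proves the claim about $N^*=\infty$.

Now let $S<R$ and $a>1$. Hölder's inequality and $0\le q_j\le1$ give

$$\mathbb E_jq_j\le\left(\mathbb E_\mu\prod_n\nu^{(j)}(x_n)^a\right)^{1/a}(\mathbb E_\mu q_j)^{1-1/a}=\left(e^{Nd_a(R|\tau)}\,\mathbb E_\mu q_j\right)^{1-1/a}.$$

Average over $j$, using concavity and $\sum_jq_j=1$. Together with Eq.(15), this yields

$$N\,d_a(R|\tau)\ge\ln M-\frac a{a-1}\ln\frac1{S-\tau}.$$

Divide by $\ln M$ and let $M\to\infty$. Then let $a\downarrow1$ and $\tau\uparrow S$. □

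## D PROOF OF THEOREM 3

### D.1 Sufficiency

For $g(t)=2(e^{t/2}-1)$, the objective is $-2\,\mathbb E_\nu\ln f$, where $f=\mathbb E_q\sqrt{p_\theta}$. At a minimizer, the derivative toward $\delta_j$ is nonnegative, so $\mathbb E_\nu[\sqrt{p_j}/f]\le1$. By the Cauchy–Schwarz inequality,

$$A(\nu,p_j)^2\le\mathbb E_\nu\left[\frac{\sqrt{p_j}}f\right]\int\sqrt{p_j}\,f\,d\mu\le\mathbb E_qA(p_j,p_\theta).$$

### D.2 Necessity

Let $g$ be strictly convex and optimally robust. Fix $k\ge3$ and put

$$\mathcal W:=\Big\{w\in(0,\infty)^k:\sum_jw_j=k\Big\}.$$

The function $g(t)-t$ is strictly convex with its minimum at $0$. Hence, for $w\in\mathcal W$ and any probability vector $q$, the map

$$\lambda\mapsto\lambda-\sum_jq_j\,g(\lambda+2\ln w_j)$$

has a unique maximizer, which lies in a compact interval independent of $q$. Let $\lambda(w)$ be the maximizer for uniform $q$, and put $G_j(w):=g(\lambda(w)+2\ln w_j)$.

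**Step 1: models in which Eq.(10) determines $q$.** Let $\nu$ be a finitely supported law on $\mathcal W$ whose support spans $\mathbb R^k$. Suppose that $\mathbb E_\nu w_j$ and $c:=\mathbb E_\nu w_j^2$ do not depend on $j$. Necessarily $\mathbb E_\nu w_j=1$.

On the support of $\nu$, define $p_j(w):=\nu(w)w_j^2/c$. With the invertible matrix $C:=\mathbb E_\nu[ww^\top]$, we have

$$A(\nu,p_j)^2=1/c,\qquad A(p_j,p_l)=C_{jl}/c.$$

Eq.(10) therefore says that $(Cq)_j\ge1$ for all $j$. Since $\sum_j(Cq)_j=k$, it forces $Cq=\mathbf 1$, whose unique solution is the uniform vector.

Thus the uniform vector minimizes the population objective. The common factor $\nu(w)/c$ shifts this objective by a constant. By Danskin's theorem, its gradient along the simplex at the uniform vector is $-\mathbb E_\nu G(w)$, up to a multiple of $\mathbf 1$. Hence $\mathbb E_\nu G_j(w)$ does not depend on $j$.

**Step 2: the form of $G$.** Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$, and let $w^2$ denote the coordinatewise square. Let $\sigma$ be a finitely supported signed measure on $\mathcal W$ with

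$$\int\Pi w\,d\sigma=\int\Pi w^2\,d\sigma=0.$$

Choose a finite permutation-invariant subset of $\mathcal W$ that spans $\mathbb R^k$ and contains the support of $\sigma$. By symmetry, its counting measure integrates $\Pi w$, $\Pi w^2$ and $\Pi G$ to zero. Adding a large multiple of this counting measure to $\sigma$ and normalizing gives a law as in Step 1. It follows that $\int\Pi G\,d\sigma=0$.

Consequently, there are linear maps $L_1,L_2$ on $\mathbf 1^\perp$ such that $\Pi G(w)=L_1\Pi w+L_2\Pi w^2$ on $\mathcal W$. By averaging over permutations, we may assume that both maps commute with all permutations. Such maps are scalars on $\mathbf 1^\perp$. Thus

$$G_j(w)=a_kw_j+b_kw_j^2+h(w)\qquad\text{for all }j, \tag{16}$$

where $a_k$ and $b_k$ depend only on $k$.

**Step 3: the form of $g$.** Take any positive $v_1,\dots,v_4$ and subgradients $y_j\in\partial g(2\ln v_j)$. By strict convexity, the range of $\partial g$ is an interval with $1$ in its interior. For large $k$, there is therefore a $v_0>0$ with

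$$\frac{k-\sum_{j\le4}y_j}{k-4}\in\partial g(2\ln v_0).$$

Let $v=(v_1,\dots,v_4,v_0,\dots,v_0)\in\mathbb R^k$ have mean $\bar v$, and put $w=v/\bar v$. The chosen subgradients average to one, so $\lambda(w)=2\ln\bar v$ and $G_j(w)=g(2\ln v_j)$.

By Eq.(16), the function $v\mapsto g(2\ln v)$ agrees with a polynomial of degree at most two on any four points. It is therefore such a polynomial, and

$$g(t)=c_1(e^{t/2}-1)+c_2(e^t-1).$$

Now take $k=3$ and $w$ with distinct coordinates. Comparing quadratic coefficients in Eq.(16) gives $c_2e^{\lambda(w)}=b_3$. If $c_2\ne0$, then $\lambda(w)$ has the same value $\lambda$ for all such $w$. Its optimality condition is

$$\frac{c_1}2e^{\lambda/2}+\frac{c_2}3e^\lambda\sum_jw_j^2=1,$$

which is impossible because $\sum_jw_j^2$ varies. Hence $c_2=0$, and $g'(0)=1$ gives $c_1=2$. □

## E PROOF OF THEOREM 4

### E.1 Lower bound

Choose a prime $Q\in[k^2,2k^2]$ and any integer $m\ge k+4$. Put $d=k+m+2$ and $N=k^2m$.

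For $\theta\in\mathbb F_Q^d$, let $p_\theta$ be uniform on $\{(z,\langle\theta,z\rangle):z\in\mathbb F_Q^d\}$. Distinct members of this model have affinity $1/Q$. Since $\ln M=d\ln Q\le4m\ln(1/\beta)$ and $N=m/(4\beta^2)$, the stated bound on $N$ holds.

**A reference law.** The plane $\mathbb F_k^2$ has $L=k(k+1)$ lines, with $k+1$ through each point. Attach $m$ slots to each point, giving $N$ slots in total. Define a law $J$ in two stages:

1. Give each line $\ell$ an independent uniform parameter $\theta_\ell$.
2. Fill each slot at a point $P$ with an independent uniform draw from $\{(z,y):y=\langle\theta_\ell,z\rangle\text{ for all }\ell\ni P\}$.

Fix a line $\ell$. We claim that, given $\theta_\ell$, the $km$ slots on $\ell$ are within total variation $k^{-2}$ of an i.i.d. sample from $p_{\theta_\ell}$.

Each other line meets $\ell$ at most once, so the $k$ blocks of slots on $\ell$ are conditionally independent. In one block, $z_1,\dots,z_m$ are uniform on the kernel of a uniform $k\times d$ matrix $\Delta$, whose rows are the differences $\theta_{\ell'}-\theta_\ell$. Their density relative to the uniform law is

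$$\mathbb E\left[Q^{m\,\mathrm{rank}\,\Delta}\,\mathbf 1\{\Delta z_1=\dots=\Delta z_m=0\}\right].$$

We use the fact that $r$ independent uniform vectors in a space of dimension $D$ are linearly dependent with probability at most $Q^{r-D}$.

If the $z_i$ are linearly independent, the indicator has probability $Q^{-mk}$. Conditionally on it, $\Delta$ has rank $k$ with probability at least $1-Q^{k-(d-m)}=1-Q^{-2}$. The density is thus at least $1-Q^{-2}$ at such tuples. The remaining tuples have uniform probability at most $Q^{-2}$. Summing over blocks bounds the total variation by $2kQ^{-2}\le k^{-2}$, which proves the claim.

**The adversary.** By the Chernoff bound, more than $km=2\beta N$ positions are clean with probability at most $e^{-km/6}\le k^{-2}$. Condition on the complementary event.

The adversary first fills uniformly chosen further positions with draws from $p_{\theta^*}$, until exactly $km$ positions hold such draws. It then picks a uniform line $\ell$, and a uniform bijection from positions to slots that sends these $km$ positions to the slots on $\ell$. It sets $\theta_\ell=\theta^*$ and generates the other parameters and slots from their conditional law under $J$.

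The set of $km$ positions is uniformly random. The bijection is therefore uniform, and independent of $\ell$, the parameters and the slot contents. By the claim, the whole experiment is within total variation $k^{-2}$ of one in which $\ell$ is independent of the data and of all the parameters.

In the latter experiment, a draw $\hat\theta\sim q$ satisfies

$$\Pr(\hat\theta=\theta_\ell)\le\frac1L+\Pr(\theta_\ell=\theta_{\ell'}\text{ for some }\ell'\ne\ell)\le\frac1L+LQ^{-d}\le\frac2{k^2}.$$

Adding the two error terms gives $\Pr(\hat\theta=\theta^*)\le4k^{-2}$. The expected affinity is therefore at most $Q^{-1}+4k^{-2}\le20\beta^2$. □

### E.2 Upper bound

We combine Scheffé sets (Devroye and Lugosi, 2001) with the counting argument of Johnson (1962).

For $j<l$, put $E_{jl}=\{p_l\ge p_j\}$ and let $E_{lj}$ be its complement. Writing $P_j$ for the law with density $p_j$,

$$P_j(E_{jl})+P_l(E_{lj})=\int\min(p_j,p_l)\,d\mu\le A(p_j,p_l).$$

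Let $n=\lceil\beta N/2\rceil$ and $u=\ln(M/\delta)$. Call $j$ *plausible* if there is a set $I_j$ of $n$ positions such that, for every $l\ne j$, at most $2nP_j(E_{jl})+u$ of its observations lie in $E_{jl}$.

There are at least $n$ clean positions, except with probability $e^{-\beta N/8}\le\delta$. A binomial variable $Z$ satisfies $\mathbb Ee^Z\le e^{2\mathbb EZ}$. By Markov's inequality and a union bound, the first $n$ clean positions show that $\theta^*$ is plausible, except with further probability $\delta$.

For plausible $j\ne l$, every shared observation lies in $E_{jl}$ or $E_{lj}$. Hence

$$|I_j\cap I_l|\le2nA(p_j,p_l)+2u,$$

and this also holds for $j=l$.

Choose $q$ on the plausible indices to minimize the Euclidean norm of $F:=\sum_lq_l\mathbf 1_{I_l}\in\mathbb R^N$. The coordinates of $F$ sum to $n$. First-order optimality gives, for every plausible $j$,

$$\sum_lq_l|I_j\cap I_l|=\langle\mathbf 1_{I_j},F\rangle\ge\|F\|^2\ge\frac{n^2}N.$$

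Therefore

$$\sum_lq_lA(p_j,p_l)\ge\frac n{2N}-\frac un\ge\frac\beta4-\frac{2u}{\beta N}\ge\frac\beta8.\qquad□$$

## F PROOF OF PROPOSITION 1

Let the sample space be $\{1,\dots,M\}$. Let $p_0$ be uniform, and let $p_j$ be the point mass at $j$ for $j\ge1$. The observations are distinct with probability at least $1-N^2/M\ge1-1/N$. We work on this event.

The KL term makes the minimizer unique and strictly positive. By symmetry, $u:=\mathbb E_qp_\theta(x_n)^\gamma$ does not depend on $n$. The first-order condition is

$$q_j\propto\exp\Big\{\frac\alpha{\gamma u}\sum_np_j(x_n)^\gamma\Big\}.$$

The sum equals $1$ for each of the $N$ observed values of $j$, and equals $NM^{-\gamma}\le1$ for $j=0$. Hence $q_0\le1/(N+1)$. Since $A(p_0,p_j)=M^{-1/2}\le1/N$ for $j\ge1$, the expected affinity is at most $3/N$. □

**Remark 2.** Replace each index $j$ by the interval $[j,j+1)$, and use piecewise constant variational densities. Assumptions 1 and 2 of Futami et al. (2022) then hold with $\epsilon_N=\ln(M+1)/N$, $H_0=\ln(M+1)$ and any $\tilde\sigma>0$.

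For fixed $\alpha\in(0,1)$ and $\gamma<1/2$, their Theorem 1 would bound the expected squared Hellinger error by $O(\ln^2N/N)$. By Proposition 1, this error tends to one. Their proof uses a single solution of Eq.(4) for all observations, whereas that solution depends on the observation.
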